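# A SHORT PROOF THAT THE CASTOR SCORE IDENTIFIES REGIMES AND CAUSAL GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multivariate time series often pass through several unknown regimes, each with its own causal graph. The main theorem of CASTOR (Rahmani & Frossard, 2023) states that a penalized Gaussian likelihood ranks the true regimes and graphs strictly above any wrong estimate. Its proof treats mixed regimes, lagged links, linear instantaneous links and non-linear instantaneous links separately, and relies on earlier identifiability theorems. In this paper, we derive all four cases from one observation, that an affine function bounded above is constant, followed by a count of edges. The proof is self-contained and uses no conditional independence, conditional variances, derivatives or compactness. It also gives more: the score lost by an estimate is at least the sparsity coefficient times the fraction of time points that receive the wrong graph.

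## 1 INTRODUCTION

The causal relationships in a Multivariate Time Series (MTS) can change at unknown times, as they do between seasons or at the onset of a seizure. The regimes and their graphs must then be learned together. CASTOR (Rahmani & Frossard, 2023) does so by maximizing a penalized likelihood. Its Theorem 1 justifies this choice: with enough data and a small penalty, an estimate that has a wrong link, or a regime resembling no true regime, scores strictly below the truth.

The original proof first argues that an optimal partition does not mix regimes. It then handles lagged links following Peters et al. (2013), linear instantaneous links by the theorem of Peters & Bühlmann (2014), and non-linear ones by that of Peters et al. (2011). The shortest alternative we know in the literature recovers a causal order from conditional variances and then prunes the graph (Chen et al., 2019; Park, 2020; Gao et al., 2020). Both routes show that a model lacking a true edge cannot *equal* the true distribution. However, the score is a supremum over parameters, so such models must also be unable to *approach* it. This requires a further argument, since the supremum need not be attained.

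We work directly with the sum of squared residuals, where equality and approximation are handled at once. The contributions are as follows:

- We prove in a few lines that the sum of squared residuals determines an acyclic mechanism, even in the limit. One argument covers linear, non-linear, lagged and instantaneous relationships.
- We deduce the CASTOR theorem by counting edges. One penalty threshold works for all graphs, all partitions and any number of estimated regimes.
- As a separate complement, we justify the passage from sample averages to expectations, which the original proof takes for granted.

## 2 FRAMEWORK

Consider an MTS $(X_t)_{t=1}^T$ in $\mathbb R^d$ with maximum lag $L\ge1$. Write $Z_t=(X_{t-1},\dots,X_{t-L})$ and $W_t=(X_t,Z_t)$, with generic value $w=(x,z)$. "Almost everywhere" (a.e.) refers to Lebesgue measure.

**Definition 1** *(Temporal graph and mechanism).* A temporal graph $\mathcal G$ gives each $x_i$ a set of parents among the other coordinates of $w$, such that the links within $x$ are acyclic. We identify $\mathcal G$ with its set of edges. A *mechanism on* $\mathcal G$ is a Borel map $h:\mathbb R^{d(L+1)}\to\mathbb R^d$ whose component $h_i$ depends only on the parents of $x_i$.

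A mechanism defines

$$f_h(w)=(2\pi)^{-d/2}\exp\left(-\tfrac12\|x-h(w)\|^2\right).\tag{1}$$

For each $z$ this is a probability density in $x$, as one sees by integrating out children before their parents.

**Definition 2** *(MTS with $K$ regimes).* The time points are partitioned into non-empty sets $\mathcal E^*_1,\dots,\mathcal E^*_K$ with pairwise distinct graphs $\mathcal G^{*,1},\dots,\mathcal G^{*,K}$, and

$$X_t=g^u(W_t)+\epsilon_t\qquad(t\in\mathcal E^*_u).\tag{2}$$

Here $g^u$ is a mechanism on $\mathcal G^{*,u}$, and $\epsilon_t\sim\mathcal N(0,I)$ is independent of the past. Each regime has a stationary law: the Markov chain $(Z_t)$ driven by $g^u$ has an invariant probability measure $\nu_u$.

We write $\mathbb E_u$ for expectation under the stationary law $f_{g^u}(w)\,dx\,\nu_u(dz)$ of $W_t$. From any starting point, the state of the chain after $L$ steps has a positive density, namely a product of $L$ factors (1). Hence $\nu_u$ has the same null sets as Lebesgue measure.

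**The score.** For each graph $\mathcal G$, let $\mathcal F(\mathcal G)$ be the non-empty class of mechanisms on $\mathcal G$ that the method can fit. CASTOR uses linear maps or neural networks, and we allow any class. An *estimate* is a partition $\mathcal E$ of the time points into any number of non-empty sets $\mathcal E_c$, with a temporal graph $\mathcal G^c$ for each. Its score is

$$\mathcal S_T(\mathcal G,\mathcal E)=\sup_{h^c\in\mathcal F(\mathcal G^c)}\frac1T\sum_c\sum_{t\in\mathcal E_c}\log f_{h^c}(W_t)-\lambda\sum_c|\mathcal G^c|.\tag{3}$$

CASTOR's acyclicity penalties vanish on these graphs. As in the original proof (its Eq. (22)), "enough data" means that averages over a true regime are replaced by expectations. With $q_{cu}=|\mathcal E_c\cap\mathcal E_u^*|/T$, the score becomes

$$\mathcal S(\mathcal G,\mathcal E)=\sup_{h^c\in\mathcal F(\mathcal G^c)}\sum_{c,u}q_{cu}\,\mathbb E_u\log f_{h^c}-\lambda\sum_c|\mathcal G^c|.\tag{4}$$

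The expectations may equal $-\infty$, and terms with $q_{cu}=0$ are omitted.

## 3 SQUARED RESIDUALS DETERMINE THE MECHANISM

In this section, we present the idea that replaces the identifiability theorems. Suppose that $\|x-h\|^2=\|x-g\|^2$ everywhere, and vary a coordinate $x_j$ that has no children under $g$. On the right, only the $j$th square moves. On the left, the other squares are non-negative. So the affine function $(x_j-h_j)^2-(x_j-g_j)^2$ of $x_j$ is bounded above, and its slope $2(g_j-h_j)$ must vanish. We cancel this square and repeat. The same reasoning applies to limits.

**Lemma 1** *Let $g,h^1,h^2,\dots$ be mechanisms on any temporal graphs. If $\|x-h^n(w)\|^2\to\|x-g(w)\|^2$ a.e., then $h^n\to g$ a.e.*

*Proof.* Number the components so that $g_i$ depends only on $z$ and $x_1,\dots,x_{i-1}$. We treat $j=d,\dots,1$ in turn, so we may assume that $h_i^n\to g_i$ a.e. for all $i>j$. Cancel these terms from both sums of squares, and discard the terms $i<j$ on the left. This gives

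$$\limsup_n\,(x_j-h_j^n)^2\le(x_j-g_j)^2+C\quad\text{a.e.},\qquad C=\sum_{i<j}(x_i-g_i)^2.$$

Put $s=x_j-g_j$ and $a_n=g_j-h_j^n$. Since $(s+a_n)^2\ge s^2+2sa_n$,

$$\limsup_n\,2sa_n\le C\quad\text{a.e.}\tag{5}$$

None of $g_j$, $a_n$ and $C$ depends on $x_j$. By Fubini's theorem, for almost every value of the other coordinates, (5) holds for almost every real $s$. Dividing by $2|s|$ and letting $s\to\pm\infty$ through such values gives $\limsup_n(\pm a_n)\le0$. Thus $h_j^n\to g_j$ a.e. ∎

## 4 THEORETICAL GUARANTEES

We now state the theorem. It uses two conditions, both also used in the original proof: causal minimality (Assumption 1) and the ability of the model class to fit the true regimes (Assumption 2). Appendix A states them precisely.

Let $M=\sum_u|\mathcal G^{*,u}|$, and let $q>0$ be a lower bound on the fractions $|\mathcal E_u^*|/T$. The *error* of an estimate $(\hat{\mathcal G},\hat{\mathcal E})$ is the fraction of time points to which it assigns the wrong graph:

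$$\operatorname{err}=\sum_{(c,u):\ \hat{\mathcal G}^c\ne\mathcal G^{*,u}}q_{cu}\ \in[0,1].\tag{6}$$

**Theorem 1** *Under Assumptions 1 and 2, there is $\delta>0$, depending only on the true laws and graphs, such that for $0<\lambda\le\delta q/(M+1)$ every estimate satisfies*

$$\mathcal S(\mathcal G^*,\mathcal E^*)-\mathcal S(\hat{\mathcal G},\hat{\mathcal E})\ \ge\ \lambda\cdot\operatorname{err}.\tag{7}$$

*In particular, $\mathcal S(\mathcal G^*,\mathcal E^*)>\mathcal S(\hat{\mathcal G},\hat{\mathcal E})$ if either*

1. *the graph of an estimated regime differs, in an instantaneous or lagged link, from that of a true regime with which it shares a time point; or*
2. *an estimated regime is at positive Kullback–Leibler (KL) divergence from every true regime.*

*Proof.* See Appendix A.1.

The second assertion is Theorem 1 of Rahmani & Frossard (2023). Since the score ignores labels, regimes are matched through their time points, as in the original proof. The divergence in item 2 may refer either to the law of the regime's samples or to its best fit in the model class. The theorem also describes the maximizers.

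**Corollary 1.1** *Under the same conditions, at a maximizer of $\mathcal S$ each estimated regime lies within one true regime and carries its graph. No true regime with a non-empty graph is split.*

For CASTOR's own model classes, the bound carries over to the sample score (3), including for estimates chosen from the data. The proof of Theorem 1 does not use this complement.

**Proposition 1** *In the setting of Theorem 1, let each $\mathcal F(\mathcal G)$ consist of linear maps, or of networks of a fixed architecture with sigmoid, tanh or (leaky) ReLU activations. The weights need not be bounded. Fix $q$, $\lambda$, an integer $J$ and the initial law. Let $T\to\infty$, with the true regimes occupying a fixed sequence of blocks whose lengths tend to infinity. Then*

$$\mathcal S_T(\mathcal G^*,\mathcal E^*)-\mathcal S_T(\hat{\mathcal G},\hat{\mathcal E})\ \ge\ \lambda\cdot\operatorname{err}-o_P(1),$$

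*uniformly over all estimates that switch regime at most $J$ times.*

*Proof.* See Appendix B.

Thus, for each $\eta>0$, with probability tending to one the truth strictly outscores all such estimates with error at least $\eta$.

## 5 RELATED WORKS

**Identifiability under equal noise variances.** Peters & Bühlmann (2014) prove identifiability for linear Gaussian models, and Loh & Bühlmann (2014) characterize the minimizer of the linear least-squares score. Chen et al. (2019) give a short proof by ordering conditional variances, which Park (2020) and Gao et al. (2020) extend to non-linear models. These results are the closest to Lemma 1. The idea of removing childless nodes first appears in Ghoshal & Honorio (2018). Rolland et al. (2022) exploit, through second derivatives, the fact that the log-density is quadratic in such a node; see also Wu & Xie (2026). We use the same fact through the one-sided bound (5), which survives pointwise limits. We have not seen this argument elsewhere. It removes the need to assume that the model classes are closed, as is done, for instance, by Nowzohour & Bühlmann (2016).

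**Identifiability from heterogeneous data.** Writing a score difference as a KL term plus a small edge penalty follows Brouillard et al. (2020), Liu & Kuang (2023) and Rahmani & Frossard (2023). We keep this starting point. The last of these passes from positive divergences to a positive infimum without argument (its Eqs. (26) and (28)), and our Lemma 2 supplies that step. Bounding likelihood ratios through the Hellinger distance is classical (van de Geer, 2000). Balsells-Rodas et al. (2026) and Hulsman et al. (2026) identify randomly switching regimes through linear independence of mixture components. Their results concern the uniqueness of a mixture representation rather than the ranking of estimates by a penalized score.

## 6 CONCLUSION

The guarantee behind CASTOR follows from an inequality between sums of squares and a count of edges. The argument treats all links and model classes alike, and it bounds the loss in score by which any wrong estimate falls behind the truth. Like the original theorem, it concerns the score itself and does not assert that the EM algorithm reaches a global maximum.

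## A IDENTIFIABILITY OF REGIMES AND GRAPHS

We first state the two assumptions and relate them to those of Rahmani & Frossard (2023).

**Assumption 1** *(Causal minimality).* No $g^u$ is a.e. equal to a mechanism on a graph that omits an edge of $\mathcal G^{*,u}$.

This follows from their Assumption 3, that the law of a regime is not Markov with respect to a proper subgraph. Indeed, suppose that $g_i^u$ is a.e. equal to a function that ignores one parent. By Fubini's theorem, freezing this parent at a suitable constant changes $g_i^u$ only on a null set. The density (1) then factorizes over $\mathcal G^{*,u}$ with that edge deleted, so the law is Markov with respect to this subgraph.

**Assumption 2** *(Model capacity).* For every $u$, the KL divergence $D_u(h)=\mathbb E_u\log(f_{g^u}/f_h)$ has infimum zero over $h\in\mathcal F(\mathcal G^{*,u})$.

This holds whenever the class contains $g^u$. The original proof uses it implicitly, in its Eq. (23). Some such condition is necessary: if only $h=0$ can be fitted, the empty graph scores best.

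Their stationarity, Markov, sufficiency and acyclicity conditions are reflected in Definitions 1 and 2. We do not need their Assumptions 5 and 7, or the differentiability of $g^u$.

### A.1 PROOF OF THEOREM 1

We measure fit by the squared Hellinger distance

$$H_u(h)=\iint\left(\sqrt{f_h}-\sqrt{f_{g^u}}\right)^2dx\,\nu_u(dz)=2\,\mathbb E_u\left[1-\sqrt{f_h/f_{g^u}}\right]\le D_u(h),\tag{8}$$

where the inequality comes from $2(1-\sqrt y)\le-\log y$. The proof has two steps:

- A mechanism that fits a true regime well needs all of that regime's edges, and fits no other regime.
- An estimate with errors therefore pays either for a poor fit or for an extra edge.

#### A.1.1 A GOOD FIT NEEDS EVERY TRUE EDGE

**Lemma 2** *There is $\delta>0$ such that, whenever $h$ is a mechanism on $\mathcal G$ with $H_u(h)<\delta$, we have (a) $\mathcal G\supseteq\mathcal G^{*,u}$, and (b) $H_v(h)\ge\delta$ for all $v\ne u$.*

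*Proof.* Suppose not. There are finitely many graphs and regimes, so for some fixed $\mathcal G$ and $u$ there are mechanisms $h^n$ on $\mathcal G$ with $H_u(h^n)\to0$, such that either $\mathcal G\not\supseteq\mathcal G^{*,u}$, or $H_v(h^n)\to0$ for a fixed $v\neq u$.

An $L^2$-convergent sequence has an a.e. convergent subsequence, and $\nu_u$ has the Lebesgue null sets. We may therefore assume that $f_{h^n}\to f_{g^u}$ a.e. Taking logarithms and applying Lemma 1 gives $h^n\to g^u$ a.e.

In the first case, $g^u$ is a.e. equal to a mechanism on $\mathcal G$, whose $i$th component is $\lim_n h_i^n$ (set to zero where there is no finite limit). In the second case, a further subsequence converges to $g^v$. Then $g^u=g^v$ a.e., although one of their two distinct graphs omits an edge of the other. Both cases contradict Assumption 1. ∎

#### A.1.2 EVERY ERROR COSTS FIT OR AN EDGE

Take $\delta$ from Lemma 2. Fix an estimate, and let $B=\sum_c|\hat{\mathcal G}^c|-M$. Each $\mathbb E_u\log f_{g^u}$ is finite, so (4) and Assumption 2 give

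$$\mathcal S(\mathcal G^*,\mathcal E^*)-\mathcal S(\hat{\mathcal G},\hat{\mathcal E})=\inf_{h^c\in\mathcal F(\hat{\mathcal G}^c)}\sum_{c,u}q_{cu}D_u(h^c)+\lambda B.\tag{9}$$

By (8), it suffices to prove, for arbitrary mechanisms $h^c$ on $\hat{\mathcal G}^c$, that

$$A+\lambda B\ge\lambda\cdot\operatorname{err},\qquad\text{where }A=\sum_{c,u}q_{cu}H_u(h^c)\ge0.\tag{10}$$

Say that $c$ *fits* $u$ if $H_u(h^c)<\delta$.

**First case: some $u$ is fitted by no $c$.** Then $A\ge\delta q\ge\lambda(M+1)$, while $B\ge-M$. Hence $A+\lambda B\ge\lambda$, which gives (10).

**Second case: every $u$ is fitted.** For each $u$, choose any $c(u)$ that fits it. These indices are distinct by Lemma 2(b), so

$$B\ge\sum_u\left(|\hat{\mathcal G}^{c(u)}|-|\mathcal G^{*,u}|\right),$$

and every term is non-negative by Lemma 2(a). If $B\ge1$, then (10) holds. If $B=0$, then $\hat{\mathcal G}^{c(u)}=\mathcal G^{*,u}$, whichever fitting index $c(u)$ was chosen. Every pair counted in (6) therefore has $H_u(h^c)\ge\delta$, and $A\ge\delta\cdot\operatorname{err}\ge\lambda\cdot\operatorname{err}$. This proves (7).

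Finally, suppose that $\operatorname{err}=0$. Since the true graphs are distinct, each estimated regime lies within one true regime $u$ and carries $\mathcal G^{*,u}$. Its samples follow the law of regime $u$, and the divergence of its best fit is zero by Assumption 2. So each of items 1 and 2 forces $\operatorname{err}>0$, and the strict inequality follows. ∎

### A.2 PROOF OF COROLLARY 1.1

By (7), a maximizer has $\operatorname{err}=0$, which gives the first claim as above. If it splits regime $u$ into $n_u\geq1$ pieces, then $B=\sum_u(n_u-1)|\mathcal G^{*,u}|$. Equation (9) forces $B\le0$, so $n_u=1$ whenever $\mathcal G^{*,u}$ has an edge. ∎

## B FROM EXPECTATIONS TO SAMPLE AVERAGES

In this section, we prove Proposition 1. Besides the ergodic theorem, we use three standard results.

- **(F1)** Suppose that a Markov chain on a Euclidean space has an invariant law, and that for some $m$ its $m$-step transition laws are all mutually equivalent. Then it converges to the invariant law in total variation from every initial law. In particular, the stationary chain is ergodic (Doob's theorem; Kulik & Scheutzow, 2014).
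- **(F2)** Along a stationary ergodic process in a Euclidean space, averages converge to expectations almost surely and uniformly over any countable family of Borel functions that has an integrable envelope and whose sublevel sets form a class of finite VC dimension (Adams & Nobel, 2010, Proposition 1).
- **(F3)** A family of sets defined by one first-order formula in $+,\times,<,\exp$, as its real parameters vary, has finite VC dimension (Wilkie, 1996; Laskowski, 1992; applied to networks by Macintyre & Sontag, 1993).

**One stationary regime.** Fix $u$, and let $h$ range over the finitely many classes $\mathcal F(\mathcal G)$. Put $r_h=2(1-\sqrt{f_h/f_{g^u}})$. As in (8), $\log(f_{g^u}/f_h)\ge r_h$ and $\mathbb E_ur_h=H_u(h)$. Moreover,

$$|r_h|\le2+2\exp\left(\|x-g^u(w)\|^2/4\right),$$

and the right side has expectation $2+2^{1+d/2}$.

The non-empty sublevel sets of $r_h$ are preimages of sets $\{(w,y):\|x-h(w)\|^2\le y+b\}$, $b\in\mathbb R$, under the fixed map $w\mapsto(w,\|x-g^u(w)\|^2)$. They form a class of finite VC dimension by (F3). Both $r_h(w)$ and, by dominated convergence, $H_u(h)$ are continuous in the weights. Suprema over $h$ may thus be taken over a countable dense set of weights.

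By Section 2, (F1) applies with $m=L$. Then (F2) gives, almost surely,

$$\Gamma_n:=\sup_h\left|\sum_{t=1}^n\big(r_h(W_t)-H_u(h)\big)\right|=o(n),\qquad\text{and hence}\qquad\frac1n\max_{k\le n}\Gamma_k\to0.\tag{11}$$

**Successive blocks.** Under any initial law, the law of the state after $L$ steps is absolutely continuous with respect to $\nu_u$. The first $L$ terms do not affect (11), so (11) holds under every fixed initial law.

Markov kernels do not increase total variation distance. By (F1) and induction over the blocks, the law of $Z_t$ at the start of each block therefore converges in total variation as $T\to\infty$. It follows that (11) holds in probability on each block. The same reasoning transfers the ergodic theorem for a single integrable function.

**Comparing the scores.** Let $\ell_T=T^{-1}\sum_u\sum_{t\in\mathcal E^*_u}\log f_{g^u}(W_t)$. An estimate with at most $J$ switches cuts each block into at most $J+1$ intervals, and a sum over an interval is a difference of two initial sums. So (11) gives

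$$\ell_T-\frac1T\sum_c\sum_{t\in\hat{\mathcal E}_c}\log f_{h^c}(W_t)\ge A-o_P(1),$$

uniformly over these estimates and over the $h^c$. By (10),

$$\mathcal S_T(\hat{\mathcal G},\hat{\mathcal E})\le\ell_T-\lambda M-\lambda\cdot\operatorname{err}+o_P(1).\tag{12}$$

Given $\eta>0$, Assumption 2 provides $h^u\in\mathcal F(\mathcal G^{*,u})$ with $D_u(h^u)<\eta$. The ergodic theorem, applied to $\log(f_{g^u}/f_{h^u})$, gives

$$\mathcal S_T(\mathcal G^*,\mathcal E^*)\ge\ell_T-\lambda M-\eta-o_P(1).$$

Since $\eta$ is arbitrary, subtracting (12) proves Proposition 1. ∎
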